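# Spurious Effects of Shape-Preserving Estimands: An Exact Characterisation and an Optimal Estimand for Template Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape-preserving treatment effects, such as differences of elastic means, aim to show the time course that patients share. We determine which effects they report although no patient experiences them. We consider all estimands that return one curve per arm, leave identical patients unchanged, keep the shape of a re-timed template, and vary continuously with the proportions of patient types. Fix two continuous templates and any constraint on the values of the individual effects. We identify a set of values, each of which every such estimand reports on some two-type population obeying the constraint. This set is exact, since we construct an estimand that reports no other value on the populations with these templates and this constraint. In particular, a treatment can raise every patient's curve at every time and be reported as lowering it by almost its whole range.

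Our estimand, based on the *pairwise uniform mean*, is defined for all laws of continuous curves with integrable supremum norm. At every template, its bias under noise bounded by $\delta$ is at most twice the bias of any of the estimands above under noise bounded by $9\delta$. The bias of the elastic mean, computed over unrestricted warps, need not even vanish with $\delta$. For bounded Lipschitz outcomes and known propensities, we obtain a root-$n$ estimator, a Gaussian limit in $L^2$ and finite-sample simultaneous confidence bands.

## 1. Introduction

When the outcome of a study is a curve, the usual causal target is the Functional Average Treatment Effect (FATE), $\mathbb E[Y^{(1)}(t)]-\mathbb E[Y^{(0)}(t)]$ (Ecker et al., 2024). If patients go through the same episode at different times, the FATE flattens that episode. Chabassier, Olivier, Josse and Scornet (2026) therefore replace the pointwise mean of each arm by its phase-centered elastic mean. Raykov et al. (2025) also combine registration with causal adjustment.

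Flattening has a counterpart that clinicians rely on: if a treatment helps every patient at every time, so does the FATE. Chabassier et al. observe that their estimand lacks a related safeguard, because alignment can turn noise into features. They regard this *template bias* as the cost of correcting for timing. They also leave consistency, rates and confidence bands open, and their well-posedness assumptions fail in their own noisy simulations.

These observations raise a question about the whole approach. Which artifacts belong to the elastic mean, and which come with any attempt to preserve shape?

Earlier work on template bias studies particular means, chiefly Fréchet means (Bigot and Charlier, 2011; Devilliers et al., 2017; Miolane et al., 2017). Chakraborty and Panaretos (2021) show that one law can arise both with and without warping. They also bound the bias of their registration method near a rank-one model. To our knowledge, no earlier result determines the artifacts common to all shape-preserving estimands, or gives an estimand that is optimal template by template.

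Several of our ingredients are classical. Placing each feature at its average time is the structural mean of Kneip and Gasser (1992); see also Liu and Müller (2004). Registering to a reference and undoing the mean deformation appears in Guimond et al. (2000), and using every curve as a reference in Tang and Müller (2008). Uniform matchings and their free-space diagram come from Alt and Godau (1995). Our lower bounds are in the spirit of Arrow (1951) and Chichilnisky (1980).

**Contributions.**

- **We characterise the unavoidable spurious effects.** For every pair of templates, we find exactly which effect values all shape-preserving estimands must report (Theorem 3).
- **We show that shape and sign conflict.** Sign reversals can have almost full amplitude (Corollary 4). For arm-by-arm averages, we obtain the exact trade-off with flattening on equal mixtures of two peaks or two dips, without assuming continuity (Theorem 5).
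- **We construct an estimand that is optimal at every template.** It has only the unavoidable artifacts on noise-free template populations. Under bounded noise it is optimal up to a factor 2 in the bias and 9 in the noise level (Theorem 7, Corollary 8). The elastic mean is not (Proposition 9).
- **We provide inference for this estimand.** For bounded Lipschitz outcomes, we give an error bound for arbitrary weights, and a limit law and bands for known propensities (Theorem 10).

## 2. Background: warps, matchings and slip

### 2.1 Shapes and the structural mean

Curves are continuous real functions on $[0,1]$. We write $\|f\|$ for the supremum norm and $\omega_f$ for the modulus of continuity. All laws of curves are Borel and satisfy $\mathbb E\|Y\|<\infty$.

A *warp* is an increasing homeomorphism of $[0,1]$, and $\Gamma$ is the set of warps. Shapes are compared by
$$\rho(f,g)=\inf_{\gamma\in\Gamma}\|f-g\circ\gamma\|.$$
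For a random warp $\gamma$, set $\bar\gamma=(\mathbb E\gamma^{-1})^{-1}\in\Gamma$. The *structural mean* of $g\circ\gamma$ is $g\circ\bar\gamma$.

### 2.2 Matchings

A *matching* is a set $M=\{(\alpha(r),\beta(r)):r\in[0,1]\}$, where $\alpha,\beta$ are continuous non-decreasing maps of $[0,1]$ onto itself. Its *cost* for a pair of curves $(z,y)$ is $\max_{(u,t)\in M}|z(u)-y(t)|$.

Matchings form a compact set for the Hausdorff distance. Graphs of warps are dense in it, as one sees by mixing $\alpha$ and $\beta$ with the identity. Hence $\rho(z,y)$ is the least cost of a matching.

### 2.3 The slip of a template

A warp may leave a curve almost unchanged while carrying a time point across a whole feature. The following quantity measures this.

> **Slip.** For a curve $g$ and $\delta\ge0$,
> $$S_g(\delta)=\sup\big\{|g(t)-g(s)| : \psi\in\Gamma,\ \|g\circ\psi-g\|\le\delta,\ t\text{ between }s\text{ and }\psi(s)\big\}.$$

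**Lemma 1 (Properties of the slip).**

(a) $S_g(\delta)\le\omega_g(1/k)+2k\delta$ for every integer $k\ge1$. Thus $S_g(0)=0$ and $S_g(\delta)\to0$ as $\delta\to0$.

(b) Suppose $g$ consists of finitely many alternately non-decreasing and non-increasing pieces, each of height greater than $2\delta$. Then $S_g(\delta)\le2\delta$, whatever the number of pieces.

(c) If $\|y-g\circ\gamma\|\le\delta_0$ for some warp $\gamma$, then $S_g(\delta)\le S_y(\delta+2\delta_0)+2\delta_0$. The same holds with $g$ and $y$ exchanged.

**Example 2 (A template that slips).** Let $g$ consist of $2N-1$ adjacent tents of equal width and heights $\frac\delta2\min(j,2N-j)$, with $N\ge3$. Stretch the first tent over the first two, compress the last two onto the last, and move every other tent to the next. This warp changes $g$ by at most $\delta$, yet it carries the highest peak across a zero. So $S_g(\delta)=N\delta/2$, the full height of $g$.

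## 3. Spurious effects of shape-preserving estimands

### 3.1 Causal setting and notation

A *population* is a joint law of the potential outcomes $(Y^{(0)},Y^{(1)})$, with marginals $P_0,P_1$. An *estimand* $\Theta$ maps $(P_0,P_1)$ to two curves $(m_0,m_1)$ and reports the effect $\tau=m_1-m_0$. Each curve may depend on both laws, so joint registration of the arms is allowed.

> **Shape-preserving estimands.** We call $\Theta$ *shape-preserving* if it satisfies the following conditions.
>
> **(A1) Identical patients.** If $Y^{(0)}=f_0$ and $Y^{(1)}=f_1$ are deterministic, then $m_0=f_0$ and $m_1=f_1$.
>
> **(A2) Shape.** If $Y^{(0)}=g\circ\gamma_0$ and $Y^{(1)}=h\circ\gamma_1$ for random warps $\gamma_0,\gamma_1$, then $\rho(m_0,g)=\rho(m_1,h)=0$.
>
> **(A3) Continuity.** On laws supported by any fixed finite set of curves, $(m_0,m_1)$ is a continuous function of the probabilities.

Condition (A2) leaves the timing of $m_0$ and $m_1$ free. Condition (A3) is necessary for uniformly consistent estimation on these finite models. Indeed, at a fixed sample size, nearby probabilities give sample laws that are close in total variation, so one estimator cannot be accurate for two distant targets.

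The FATE satisfies (A1) and (A3), but not (A2).

### 3.2 An exact characterisation

Fix templates $g,h$ and a set $J\subset\mathbb R$ of allowed individual effects. A population is *admissible* if $Y^{(0)}=g\circ\gamma_0$, $Y^{(1)}=h\circ\gamma_1$ and, almost surely, $Y^{(1)}(r)-Y^{(0)}(r)\in J$ for all $r$. Define
$$\mathcal A=\{\psi\in\Gamma:\ h(\psi(s))-g(s)\in J\text{ for all }s\},$$
$$\mathcal E(g,h,J)=\{h(t)-g(s):\ \psi_1(s)\le t\le\psi_2(s)\text{ for some }\psi_1,\psi_2\in\mathcal A\}.$$

The graphs of the warps in $\mathcal A$ are the paths that a patient may follow in the $(s,t)$ square. The set $\mathcal E$ collects the values of $h(t)-g(s)$ on these paths *and in the holes between them*.

**Theorem 3 (The unavoidable effects).** Let $g,h$ be continuous and let $J\subset\mathbb R$.

(i) Let $\Theta$ be shape-preserving and let $v\in\mathcal E(g,h,J)$. Then some admissible population with at most two patient types has $\tau(r)=v$ at some time $r$.

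(ii) On every admissible population, the difference of structural means $h\circ\bar\gamma_1-g\circ\bar\gamma_0$ takes all its values in $\mathcal E(g,h,J)$.

(iii) Suppose (A2) is weakened to $\rho(m_0,g)\le\kappa$ and $\rho(m_1,h)\le\kappa$. Then, for every $\kappa'>\kappa$, statement (i) holds with
$$|\tau(r)-v|\le2\kappa'+S_g(2\kappa')+S_h(2\kappa').$$

Section 4 constructs a shape-preserving estimand that equals the difference in (ii) on these populations. The values reported by all shape-preserving estimands are therefore exactly those of $\mathcal E(g,h,J)$. When $J$ is an interval, the FATE stays in $J$, so $\mathcal E\setminus J$ is precisely the cost of preserving shape.

*Remark (The elastic mean).* The proof of (i) uses only mixtures of $h\circ\psi_1$ and $h\circ\psi_2$, against the fixed control $g$. Take smooth nowhere-flat templates and diffeomorphisms $\psi_i$. The elastic mean of such a mixture, computed over all warps, is a re-timing of $h$. Its mean warp moves continuously along a great circle as the proportions vary. The conclusion of (i) thus holds for the elastic effect in this case.

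### 3.3 Sign reversal

**Corollary 4 (Sign reversal).** Let $J=(0,\infty)$, so that treatment raises every curve at every time.

(a) Let $0<b<1$, $g(t)=\sin\pi t$ and $h(t)=1+b-\sin\pi t$. Every shape-preserving estimand reports the value $-(1-b)$ on some admissible two-type population.

(b) Suppose $h$ has no valley, meaning no value strictly below both an earlier and a later one. Then $\mathcal E(g,h,J)\subset(0,\infty)$. The same holds if $g$ has no peak, defined symmetrically.

The reversal in (a) involves no noise, confounding or sampling error. Giving up (A3) does not remove the conflict, as the next theorem shows.

Let $\mu$ be any map from laws of $[0,1]$-valued curves to curves, sending the point mass at $f$ to $f$. A *unit tent* is a triangular bump of height 1 supported in $(0,1)$, and a *unit dip* is one minus a unit tent. Define two numbers.

- The *flattening* $\kappa(\mu)$ is the least $\kappa\ge0$ such that $\max\mu(P)\ge1-\kappa$ for every equal mixture $P$ of two unit tents, and $\min\mu(Q)\le\kappa$ for every equal mixture $Q$ of two unit dips.
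- The *reversal* $\eta(\mu)$ is the supremum of $\mu(P_0)(t)-\mu(P_1)(t)$ over all times and all $[0,1]$-valued populations with $Y^{(1)}\ge Y^{(0)}$.

**Theorem 5 (Flattening against reversal).** Every such $\mu$ satisfies
$$2\kappa(\mu)+\eta(\mu)\ge1.$$
For every $\lambda\in[0,1]$, some such $\mu$ has $\eta(\mu)=\lambda$ and $\kappa(\mu)=(1-\lambda)/2$.

The pointwise mean has $\eta=0$ and $\kappa=1/2$. On these mixtures, no average that always respects the sign of a unanimous effect has less worst-case flattening.

## 4. The pairwise uniform mean

### 4.1 Definition and well-posedness

The structural mean is defined only when there is a template. We now extend it to every law.

Write each curve as $f=m_f+r_f\tilde f$, where $m_f$ is its mid-range and $r_f$ its half-range, with $\tilde f=0$ if $f$ is constant. Let $M(z,y)$ be a matching of least cost for $(\tilde z,\tilde y)$. Ties are broken by a fixed Borel rule depending only on the function $(u,t)\mapsto|\tilde z(u)-\tilde y(t)|$. Such a rule exists by the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). Our results hold for every such rule.

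> **The pairwise uniform mean $\nu(P)$.** Let $Y\sim P$.
>
> *Step 1: match to a reference $z$.* The times of $y$ matched to $u$ by $M(z,y)$ form an interval $[T^-(u),T^+(u)]$. For $\xi=(u,\lambda)\in[0,1]^2$, set
> $$T_{z,\xi}(y)=(1-\lambda)T^-(u)+\lambda T^+(u).$$
>
> *Step 2: centre the timing.* For each $t$, choose $\xi$ with $\mathbb E\,T_{z,\xi}(Y)=t$, and set
> $$\nu_z(P)(t)=\mathbb E\big[Y(T_{z,\xi}(Y))\big].$$
>
> *Step 3: average over references.* Set $\nu(P)(t)=\int\nu_z(P)(t)\,dP(z)$.

Our estimand takes $m_a=\nu(P_a)$ and reports $\tau_\nu=\nu(P_1)-\nu(P_0)$. It requires no Fréchet mean and no unique registration.

**Proposition 6 (Well-posedness).**

(a) For every law $P$, $\nu(P)$ is a well-defined continuous curve with end values $\mathbb EY(0)$ and $\mathbb EY(1)$. The point mass at $f$ is sent to $f$.

(b) Let $P,Q$ be supported on curves bounded by $R$ with a common concave modulus of continuity $\omega$. If $d$ is their total variation distance, then $\|\nu(P)-\nu(Q)\|\le4Rd+\omega(d)$.

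(c) For real constants $c,\sigma$, the mean of $c+\sigma Y$ is $c+\sigma\nu(P)$. In particular, $\nu(P)=0$ if $Y$ and $-Y$ have the same law.

Point (c) settles a difficulty noted by Chabassier et al. Under no effect, their local contrast has a symmetric law, and its elastic mean can be non-zero and non-unique. Its pairwise uniform mean is zero.

### 4.2 Optimality at every template

**Theorem 7 (Stability).** Let
$$Y=c+\sigma\,(g\circ\gamma+\varepsilon),\qquad\|\varepsilon\|\le\delta\ \text{ a.s.},$$
where $g$ is continuous, $\sigma>0$ and $\mathbb E|c|+\mathbb E\sigma<\infty$. The random elements $c,\sigma,\gamma,\varepsilon$ may have any joint law. Then
$$\big\|\nu(P)-\mathbb Ec-(\mathbb E\sigma)\,g\circ\bar\gamma\big\|\le(\mathbb E\sigma)\,\big(S_g(9\delta)+7\delta\big).$$

At $\delta=0$ the right-hand side vanishes. Together with Proposition 6, this shows that our estimand is shape-preserving and attains the set in Theorem 3.

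We measure the template bias of an estimand by the largest effect it reports when no individual effect exceeds $\delta$:
$$B_\Theta(g,\delta)=\sup\big\{\|\tau\|:\ Y^{(0)}=g\circ\gamma,\ \|Y^{(1)}-Y^{(0)}\|\le\delta\text{ a.s.}\big\}.$$

**Corollary 8 (Optimal template bias).** For every shape-preserving $\Theta$, every continuous $g$ and every $\delta\ge0$,
$$B_\Theta(g,\delta)\ge\max\{S_g(\delta),\delta\},\qquad B_\nu(g,\delta)\le S_g(9\delta)+7\delta\le2B_\Theta(g,9\delta).$$

*Proof.* Apply Theorem 3(i) with $h=g$ and $J=[-\delta,\delta]$. Since the identity belongs to $\mathcal A$, we get $B_\Theta\ge S_g(\delta)$. Condition (A1) for the pair $(g,g+\delta)$ gives $B_\Theta\ge\delta$. The upper bound is Theorem 7 applied to both arms. ∎

The competitor $\Theta$ may be designed for the particular $g$ and $\delta$, whereas $\nu$ uses neither. For the templates of Lemma 1(b) with pieces higher than $18\delta$, we get $B_\nu\le25\delta$, however rough the noise. For Example 2, every shape-preserving estimand turns effects of size $\delta$ into an effect as large as the template.

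### 4.3 Comparison with the elastic mean

For a curve $f$, let $q_f=\operatorname{sign}(\dot f)|\dot f|^{1/2}$. For an equal mixture of $Y_1$ and $Y_2$, the elastic mean first minimises
$$\tfrac12\sum_{i=1}^2\|q-q_{Y_i\circ\gamma_i}\|_2^2\tag{1}$$
over $q\in L^2$ and absolutely continuous re-timings $\gamma_i$, which may pause. It then re-times the average of the $Y_i\circ\gamma_i$.

**Proposition 9 (A bias that does not vanish).** Let $g$ be the tent of height $1/2$ supported on $[1/3,2/3]$, and let $0<\delta<1/4$. There are curves $Y_1,Y_2$, each of total variation 6 and with $0\le Y_i-g\le\delta$, such that the following holds. Whenever (1) is within $0.05$ of its infimum, the average of the $Y_i\circ\gamma_i$ is everywhere at most $1/4+\delta$.

Against the control $g$, the elastic effect therefore reaches $-1/4+\delta$ or less, while $B_\nu(g,\delta)\le25\delta$ for $\delta<1/36$. This artifact is specific to the elastic mean. The example lies outside Assumption 2(iii) of Chabassier et al., and it does not cover implementations that bound the slopes of the warps.

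## 5. Identification and estimation

We observe $n$ independent copies of $(X,A,Y)$ and make the usual causal assumptions: $Y=Y^{(A)}$, $Y^{(a)}\perp\!\!\!\perp A\mid X$, and $e_a(X)=\mathbb P(A=a\mid X)\ge c_e>0$.

With $w_a=\mathbf 1_{A=a}/e_a(X)$, the identity $\mathbb E[w_aF(Y)]=\int F\,dP_a$ identifies $P_a$, and hence $\tau_\nu$.

Let $p_{a,i}=w_{a,i}/\sum_jw_{a,j}$. Let $\hat p_{a,i}$ be any data-dependent probability weights on arm $a$, and $\hat P_a$ the law giving weight $\hat p_{a,i}$ to $Y_i$. An empty arm is assigned the zero curve. The estimator is
$$\hat\tau=\nu(\hat P_1)-\nu(\hat P_0).$$

**Theorem 10 (Rate, limit law and bands).** Suppose the potential outcomes are bounded by $R$ and $L$-Lipschitz. Put $K=L+2R$ and, for $0<\alpha<1$,
$$r_n=\frac{K\big(32+9\sqrt{\log(2/\alpha)}\big)}{c_e^2\sqrt n}.$$

(i) With probability at least $1-\alpha$,
$$\|\hat\tau-\tau_\nu\|\le r_n+K\sum_{a,i}|\hat p_{a,i}-p_{a,i}|.$$

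(ii) If $\hat p=p$, then $\sqrt n(\hat\tau-\tau_\nu)$ converges in law in $L^2[0,1]$ to a centred Gaussian element. Its covariance is that of $w_1\varphi_1(Y)-w_0\varphi_0(Y)$, with $\varphi_a$ given by (5) in Appendix D.

(iii) Suppose $\hat p=p$, and that $Y^{(0)}=g\circ\gamma_0+\varepsilon_0$ and $Y^{(1)}=h\circ\gamma_1+\varepsilon_1$ with $\|\varepsilon_a\|\le\delta$ for a known $\delta$. Let $y_a$ be any observed curve of arm $a$. The band around $\hat\tau$ with half-width
$$r_n+S_{y_0}(11\delta)+S_{y_1}(11\delta)+18\delta$$
contains the noise-free effect $h\circ\bar\gamma_1-g\circ\bar\gamma_0$ with probability at least $1-\alpha$. The half-width is taken infinite if an arm is empty. Otherwise it is at most $r_n+S_g(13\delta)+S_h(13\delta)+22\delta$.

Points (i) and (ii) need no template. The band in (iii) adapts to the slip of the unknown templates.

## 6. Discussion and conclusion

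For template populations, the artifacts of shape-preserving effects now fall into two groups. Those coming from holes between admissible paths are shared by every estimand satisfying (A1)–(A3). They include sign reversals and the amplification of small effects. Others, like that of Proposition 9, can be removed by changing the mean.

In practice, a change of sign in a shape-preserving effect does not by itself show that any patient's effect changes sign. Reporting the FATE alongside it remains useful.

The results have limits. The characterisation is exact without noise, but under noise it loses a factor 9 in the noise level. Optimality refers to arbitrary bounded noise, and knowledge of the noise law might permit a smaller bias. Far from template populations, $\nu$ is well defined and estimable, but it depends on the tie-breaking rule and we claim no optimality. The bands are conservative and the estimator uses of order $n^2$ matchings. We have not studied doubly robust versions or empirical performance.

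## Annex: proofs

### A. Proof of Lemma 1

**(a)** Let $\|g\circ\psi-g\|\le\delta$, and let $I$ be the interval with endpoints $s$ and $\psi(s)$. The intervals $\psi^j(I)$, $0\le j<k$, have disjoint interiors, so one of them has length at most $1/k$. Since $\|g\circ\psi^j-g\|\le j\delta$, the oscillation of $g$ on $I$ is at most $\omega_g(1/k)+2k\delta$.

**(b)** Let $0=t_0<\dots<t_k=1$ delimit the pieces. We bound the oscillation of $g$ between $s$ and $\psi(s)$. Replacing $(\psi,s)$ by $(\psi^{-1},\psi(s))$ if needed, assume $s\le\psi(s)$. If $g$ is monotone on $[s,\psi(s)]$, the oscillation is at most $\delta$.

Otherwise $s\le t_i\le\psi(s)$ for some $0<i<k$. We show by induction on $i$ that this implies $t_{i-1}\le s$, $\psi(s)<t_{i+1}$, and $|g-g(t_i)|\le2\delta$ on $[s,\psi(s)]$.

Put $u=\psi^{-1}(t_i)\le s$. If $u<t_{i-1}$, then $i\ge2$, and the induction hypothesis at $u$ gives $\psi(u)<t_i$, which is false. So $u\ge t_{i-1}$, and by monotonicity $|g-g(t_i)|\le\delta$ on $[u,t_i]$.

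Every point of $[t_i,\psi(s)]$ is the image under $\psi$ of a point of $[u,s]$. Hence $|g-g(t_i)|\le2\delta$ there, which forces $\psi(s)<t_{i+1}$. This completes the induction. All these values lie on one side of $g(t_i)$, so the oscillation is at most $2\delta$.

**(c)** If $\psi$ changes $g$ by at most $\delta$, then $\gamma^{-1}\circ\psi\circ\gamma$ changes $y$ by at most $\delta+2\delta_0$. Increments of $g\circ\gamma$ and of $y$ differ by at most $2\delta_0$. The hypothesis is symmetric in $g$ and $y$. ∎

### B. Proofs for Section 3

**Proof of Theorem 3(iii) and (i).** Write $v=h(t)-g(s)$, with $\psi_1(s)\le t\le\psi_2(s)$ and $\psi_1,\psi_2\in\mathcal A$.

For $x\in[0,1]$, let $Y^{(0)}=g$, and let $Y^{(1)}$ equal $h\circ\psi_1$ with probability $1-x$ and $h\circ\psi_2$ with probability $x$. This population is admissible. Write $(m_0^x,m_1^x)$ for the output of $\Theta$.

*Step A: the order of two events must switch.* Call a pair of warps $(\beta_0,\beta_1)$ a *fit at $x$* if
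$$\|m_0^x-g\circ\beta_0\|<\kappa'\quad\text{and}\quad\|m_1^x-h\circ\beta_1\|<\kappa'.$$
Let $X^-$ be the set of $x$ having a fit with $\beta_0^{-1}(s)\le\beta_1^{-1}(t)$. Define $X^+$ with the reverse inequality.

These sets cover $[0,1]$ by the shape condition, and they are open by (A3). By (A1), $(\mathrm{id},\psi_1)$ is a fit at $0$ and $(\mathrm{id},\psi_2)$ is a fit at $1$. So $0\in X^-$ and $1\in X^+$. By connectedness, some $x$ belongs to both sets.

*Step B: at the switch, the two events coincide.* At this $x$ there are fits $(\beta_0,\beta_1)$ and $(\beta_0',\beta_1')$ with
$$a:=\beta_0^{-1}(s)\le b:=\beta_1^{-1}(t),\qquad a':=\beta_0'^{-1}(s)\ge b':=\beta_1'^{-1}(t).$$
For some $\lambda\in[0,1]$, the numbers $(1-\lambda)a+\lambda a'$ and $(1-\lambda)b+\lambda b'$ are equal. Call this time $r$.

The warp $\chi=\beta_0\circ\beta_0'^{-1}$ satisfies $\|g\circ\chi-g\|<2\kappa'$. As $r$ lies between $a$ and $a'$, the point $\beta_0(r)$ lies between $s$ and $\chi(s)$. Therefore
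$$|m_0^x(r)-g(s)|\le\kappa'+S_g(2\kappa').$$
In the same way, $|m_1^x(r)-h(t)|\le\kappa'+S_h(2\kappa')$. This proves (iii).

For (i), let $\kappa'\to0$ and use Lemma 1(a). The map $(x,r)\mapsto m_1^x(r)-m_0^x(r)$ is continuous on a compact square and comes arbitrarily close to $v$. It therefore attains $v$. ∎

**Proof of Theorem 3(ii).** Almost surely, $\psi=\gamma_1\circ\gamma_0^{-1}$ belongs to $\mathcal A$. Fix $r$, and put $s=\bar\gamma_0(r)$ and $t=\bar\gamma_1(r)$. Then
$$\mathbb E\big[\gamma_0^{-1}(s)-\gamma_1^{-1}(t)\big]=r-r=0.$$
So the events $\{\psi(s)\le t\}$ and $\{\psi(s)\ge t\}$ both have positive probability. One realisation from each provides $\psi_1$ and $\psi_2$, so $h(t)-g(s)\in\mathcal E$. ∎

**Proof of Corollary 4.** (a) Choose $0<\theta<1/2$ with $\sin\pi\theta<b$. Choose warps with $\psi_1(1-\theta)=\theta$ and $\psi_2(\theta)=1-\theta$. At every $s$, one of $\sin\pi s$ and $\sin\pi\psi_i(s)$ is below $b$, so $\psi_i\in\mathcal A$. Since $\psi_1(1/2)<1/2<\psi_2(1/2)$, the set $\mathcal E$ contains $h(1/2)-g(1/2)=b-1$.

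(b) Suppose $h(t)\le g(s)$ with $\psi_1(s)\le t\le\psi_2(s)$ and $\psi_i\in\mathcal A$. Then $h(\psi_i(s))>g(s)\ge h(t)$ for $i=1,2$, so $h$ has a valley. Likewise $g(\psi_i^{-1}(t))<h(t)\le g(s)$ and $\psi_2^{-1}(t)\le s\le\psi_1^{-1}(t)$, so $g$ has a peak. ∎

**Proof of Theorem 5.** Write $\kappa,\eta$ for $\kappa(\mu),\eta(\mu)$. Take unit dips $d_1,d_2,d_3$ that differ from 1 on disjoint open intervals $I_1,I_2,I_3$. Let $Q_{ij}$ be the equal mixture of $d_i$ and $d_j$, and choose $t_{ij}$ with $\mu(Q_{ij})(t_{ij})\le\kappa$.

If some $t_{ij}\notin I_i\cup I_j$, compare the treated law $Q_{ij}$ with the deterministic control $\min(d_i,d_j)$. This gives $\eta\ge1-\kappa$, which suffices.

Otherwise the three times cannot lie in one interval, since no index belongs to all three pairs. So two of the laws, $Q$ and $Q'$, have their times $t$ and $t'$ in different intervals.

Fix $\theta>0$. Choose unit tents $b,b'$ centred at $t,t'$ and supported in those intervals. Take them so narrow that $\mu(Q)\le\kappa+\theta$ on the support of $b$, and $\mu(Q')\le\kappa+\theta$ on the support of $b'$. Let $P$ be their equal mixture.

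For any pair $\{i,j\}$, we can assign $b,b'$ one-to-one to $d_i,d_j$ so that neither tent goes to the dip of its own interval. Each tent then lies below its dip. Thus $P$ can be coupled below $Q$, and also below $Q'$.

Choose $r$ with $\mu(P)(r)\ge1-\kappa$. If $b(r)=b'(r)=0$, comparison with the deterministic treated curve $b+b'$ gives $\eta\ge1-\kappa$. Otherwise, comparison with $Q$ or $Q'$ gives $\eta\ge1-2\kappa-\theta$. Letting $\theta\to0$ proves the inequality.

For sharpness, select a curve $f_P$ in the support of each law, and set $\mu(P)=(1-\lambda)\mathbb EY+\lambda f_P$. Clearly $\eta\le\lambda$. Evaluating at the tip of the selected tent or dip gives $\kappa\le(1-\lambda)/2$. The inequality just proved forces equality in both. ∎

### C. Proofs for Section 4

**Proof of Proposition 6.** (a) Order the indices $\xi$ lexicographically. Then $T_{z,\xi}(y)$ is non-decreasing in $\xi$. Because a matching is closed and monotone, $T^+$ is right-continuous, and $T^-(u)$ is its left limit at each $u>0$. Also $T^-(0)=0$ and $T^+(1)=1$. Expectations inherit these properties.

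Let $u$ be the least point with $\mathbb ET^+(u)\ge t$. Then $\mathbb ET^-(u)\le t$, so there is a least $\lambda$ with $\mathbb ET_{z,(u,\lambda)}(Y)=t$. This choice $\xi(z,t)$ is Borel in $(z,t)$, since $T^\pm$ are jointly semicontinuous in the matching and in $u$. Any other solution gives a random time that is comparable and has the same mean, hence is almost surely equal. So $\nu_z(P)$ is well defined.

The random times $T,T'$ attached to $t,t'$ are ordered, so $\mathbb E|T-T'|=|t-t'|$. For $\theta>0$,
$$|\nu_z(P)(t)-\nu_z(P)(t')|\le\mathbb E\,\omega_Y(\theta)+2\,\mathbb E\big[\|Y\|\mathbf 1_{|T-T'|>\theta}\big].$$
The first term tends to zero with $\theta$. The event in the second has probability at most $|t-t'|/\theta$. The curves $\nu_z(P)$ are thus equicontinuous in $z$ and bounded by $\mathbb E\|Y\|$, so $\nu(P)$ is continuous.

For $t\in\{0,1\}$, or for a point mass, $T=t$ almost surely. This gives the remaining claims.

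(b) By Jensen's inequality, $\nu_z(P)$ has modulus $\omega$. Write $PF=\int F\,dP$. Given $t$, choose $\xi$ with $QT=t$, where $T=T_{z,\xi}$. Since $\nu_z(P)(PT)=P[y(T)]$,
$$|\nu_z(Q)(t)-\nu_z(P)(t)|\le\big|(Q-P)[y(T)]\big|+\omega\big(|(Q-P)T|\big).\tag{2}$$
This is at most $2Rd+\omega(d)$. Changing the law of the reference adds at most $2Rd$.

(c) For $\sigma\ne0$, applying $f\mapsto c+\sigma f$ to both $z$ and $y$ leaves $|\tilde z(u)-\tilde y(t)|$ unchanged, and hence all matched times. The case $\sigma=0$ follows from (a). ∎

**Proof of Theorem 7.**

*Step A: $M(z,y)$ costs at most $3\rho(z,y)$ for the original curves.* Put $\rho=\rho(z,y)$. The maxima of $z$ and $y$ differ by at most $\rho$, and so do their minima. Hence $|m_y-m_z|+|r_y-r_z|\le\rho$. In the identity
$$y(t)-z(u)=\big[m_y-m_z+(r_y-r_z)\tilde y(t)\big]+r_z\big[\tilde y(t)-\tilde z(u)\big],$$
the first term is therefore at most $\rho$ in absolute value.

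Along a least-cost matching for $(z,y)$, the second term is then at most $2\rho$ in absolute value. By minimality, the same holds along $M(z,y)$. The claim follows.

*Step B: each registration is a near-symmetry of the template.* Put $Y'=g\circ\gamma+\varepsilon$. Fix a reference $z=c_0+\sigma_0z'$, where $z'=g\circ\gamma_0+\varepsilon_0$ and $\|\varepsilon_0\|\le\delta$. Almost every reference has this form.

Normalisation gives $M(z,Y)=M(z',Y')$. Since $\rho(z',Y')\le2\delta$, this matching costs at most $6\delta$ for $(z',Y')$. Its image under $(\gamma_0,\gamma)$ is a matching of $g$ with itself, of cost at most $8\delta$.

Fix $t$. Let $(u,\lambda)=\xi(z,t)$, let $T$ be the matched time, and put $s=\gamma_0(u)$. Note that $s$ does not depend on $Y$. The image matching contains $(s,\gamma(T))$, and almost surely
$$|Y'(T)-g(s)|\le7\delta.\tag{3}$$

*Step C: centring stays within the slip.* We have $\mathbb ET=t=\mathbb E\gamma^{-1}(\bar\gamma(t))$. So $\gamma(T)\le\bar\gamma(t)$ with positive probability, and $\gamma(T)\ge\bar\gamma(t)$ with positive probability. Choosing a realisation on the appropriate side, we find a matching of $g$ with itself, of cost at most $8\delta$, containing a point $(s,s')$ with $\bar\gamma(t)$ between $s$ and $s'$.

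Fix $\delta'>8\delta$. Approximate this matching by graphs of warps $\psi_j$ of cost at most $\delta'$, with $(s_j,\psi_j(s_j))\to(s,s')$. Choose points between $s_j$ and $\psi_j(s_j)$ that converge to $\bar\gamma(t)$. In the limit,
$$|g(\bar\gamma(t))-g(s)|\le S_g(\delta').$$
Take $\delta'=9\delta$ if $\delta>0$, and let $\delta'\to0$ if $\delta=0$. With (3), this gives almost surely
$$|Y'(T)-g(\bar\gamma(t))|\le S_g(9\delta)+7\delta.$$
Finally, $\nu_z(P)(t)=\mathbb E[c+\sigma Y'(T)]$. The stated bound thus holds for almost every $\nu_z(P)$, and hence for their average. ∎

**Proof of Proposition 9.** Let $\varepsilon_1$ be a non-negative sawtooth supported on $[0,1/3]$, with height at most $\delta$ and total variation 5. Let $\varepsilon_2$ be its translate to $[2/3,1]$, and set $Y_i=g+\varepsilon_i$. On any interval, $\int q_f^2$ is the total variation of $f$. So every re-timing of $Y_i$ has a transform of squared norm 6.

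Align the two sawteeth exactly, pausing each curve while the other traverses its tent. The inner product of the transforms is then 5. Taking $q$ as their midpoint gives the value $(12-10)/4=0.5$ in (1).

Now suppose that, at some time, both re-timed curves are within their tents. Before that time their variations are at most 6 and 1, and after it they are at most 1 and 6. By Cauchy–Schwarz, the inner product is at most $2\sqrt6$. For every $q$, (1) is then at least $(12-4\sqrt6)/4>0.55$.

So within $0.05$ of the infimum the tents never overlap. At each time one curve is at most $\delta$ and the other at most $1/2$. ∎

### D. Proof of Theorem 10

Fix an arm and drop its index. Let $P$ be its law and $Q$ the empirical law with weights $p_i$. Write $\bar w=n^{-1}\sum_iw_i$ and $W=|\bar w-1|$. Recall that $0\le w\le1/c_e$, $\mathbb Ew=1$ and $\mathbb Ew^2\le1/c_e$. The suprema below are of jointly Borel functions, so they are measurable after completion.

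*Step A: reduction to monotone families.* Define
$$F^\pm_{z,\xi}(y)=L\,T_{z,\xi}(y)\pm y(T_{z,\xi}(y))+R,\qquad G_t(y)=\nu_y(P)(t)+Lt+R.$$
These functions take values in $[0,K]$. They are non-decreasing in $\xi$ and in $t$ respectively, because $y$ and $\nu_y(P)$ are $L$-Lipschitz.

Put $\Delta_z=\max_\pm\sup_\xi|(Q-P)F^\pm_{z,\xi}|$. By (2) and the identity $|a|+|b|=\max_\pm|a\pm b|$, we have $\|\nu_z(Q)-\nu_z(P)\|\le\Delta_z$. Consequently,
$$\|\nu(Q)-\nu(P)\|\le\int\Delta_z\,dQ(z)+\sup_t|(Q-P)G_t|.$$

Let $U_z$ and $U_*$ be the same suprema, over the $F^\pm_{z,\xi}$ and over the $G_t$, with $QF$ replaced by $n^{-1}\sum_iw_iF(Y_i)$. For $0\le F\le K$, this replacement changes $QF$ by at most $KW$. Since $\Delta_z\le K$, we obtain
$$\|\nu(Q)-\nu(P)\|\le Z:=\frac1n\sum_iw_i\min(K,U_{Y_i})+U_*+3KW.$$

*Step B: the expectation of $Z$.* Any pointwise totally ordered family of $[0,K]$-valued functions satisfies
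$$\mathbb E\sup_F\Big|\frac1n\sum_iw_iF(Y_i)-PF\Big|\le\frac{4K}{\sqrt{nc_e}}.\tag{4}$$
To see this, symmetrise, at the cost of a factor 2, and write $F=\int_0^K\mathbf 1_{F>v}\,dv$. For fixed $v$, the sets $\{F>v\}$ are nested. Given the data, the symmetrised sums are therefore partial sums taken in one fixed order. Doob's inequality bounds their expected maximum by $2(\sum_iw_i^2)^{1/2}$, which gives (4).

To bound $\mathbb E[w_iU_{Y_i}]$, keep the reference $Y_i$ but replace observation $i$ inside the sums by an independent copy. This changes $U_{Y_i}$ by at most $K/(nc_e)$. Applying (4) conditionally to both signs, and using $\mathbb EW\le(nc_e)^{-1/2}$, we get
$$\mathbb EZ\le\frac{(8+4+3)K}{\sqrt{nc_e}}+\frac K{nc_e}\le\frac{16K}{c_e\sqrt n}.$$

*Step C: proof of (i) and (iii).* Changing one observation changes the three terms of $Z$ by at most
$$\frac K{nc_e}+\frac K{nc_e^2},\qquad\frac K{nc_e},\qquad\frac{3K}{nc_e}.$$
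The total is at most $6K/(nc_e^2)$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P(Z>\mathbb EZ+x)\le\exp\{-nc_e^4x^2/(18K^2)\}.$$
Applying this at level $\alpha/2$ in each arm yields $r_n$. By Proposition 6(b), replacing $p$ by $\hat p$ adds at most $K\sum_{a,i}|\hat p_{a,i}-p_{a,i}|$. This proves (i).

Under the assumptions of (iii), Theorem 7 places $\tau_\nu$ within $S_g(9\delta)+S_h(9\delta)+14\delta$ of the noise-free effect. Lemma 1(c) gives
$$S_g(9\delta)\le S_{y_0}(11\delta)+2\delta\le S_g(13\delta)+4\delta,$$
and likewise for $h$ and $y_1$. Combining these bounds with (i) proves (iii).

*Step D: proof of (ii).* Abbreviate $\nu_z=\nu_z(P)$. This curve is $L$-Lipschitz, so $\nu_z'(t)$ exists for almost every $t$; set it to zero elsewhere. With $\xi=\xi(z,t)$ and $T=T_{z,\xi}(y)$, define
$$k(z,y)(t)=y(T)-\nu_z(t)-\nu_z'(t)(T-t),$$
$$\varphi(y)=\nu_y-\nu(P)+\int k(z,y)\,dP(z).\tag{5}$$
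The kernel $k$ is bounded, and $Pk(z,\cdot)=0$. Let
$$H_z=\nu_z(Q)-\nu_z-Qk(z,\cdot).$$

Fix $z$ and a time $t$ at which $\nu_z$ is differentiable. Choose $\hat\xi$ with $QT_{z,\hat\xi}=t$, and put $\hat t=PT_{z,\hat\xi}$. Then
$$\nu_z(Q)(t)=(Q-P)[y(T_{z,\hat\xi})]+\nu_z(\hat t),\qquad\hat t-t=-(Q-P)T_{z,\hat\xi}=O_p(n^{-1/2}).$$
By monotonicity, $P|T_{z,\hat\xi}-T_{z,\xi}|=|\hat t-t|$, which tends to zero in probability.

The families $wT_{z,\xi}$ and $wF^\pm_{z,\xi}$ are bounded and have nested subgraphs. They are therefore VC-subgraph and Donsker (van der Vaart and Wellner, 1996, Sections 2.5–2.6). By asymptotic equicontinuity, we may replace $\hat\xi$ by $\xi$ in both $(Q-P)$ terms, with error $o_p(n^{-1/2})$. Expanding $\nu_z$ at $t$ gives $H_z(t)=o_p(n^{-1/2})$.

Moreover $|H_z(t)|\le2\Delta_z\le2(U_z+KW)$. By (4) and bounded differences, $\sqrt n(U_z+KW)$ has sub-Gaussian tails, uniformly in $z$ and $n$. Uniform integrability and dominated convergence in $(z,t)$ now give
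$$n\int\mathbb E\|H_z\|_2^2\,dP(z)\to0.$$

Next, keep the reference $Y_i$ and replace observation $i$ in $Q$ by an independent copy. Outside an event of exponentially small probability, this changes $Q$ by $O(1/n)$ in total variation. By (2), it changes $H_{Y_i}$ by $O(1/n)$. Hence $\mathbb E[w_i\|H_{Y_i}\|_2]=o(n^{-1/2})$, and so $\int H_z\,dQ(z)=o_p(n^{-1/2})$ in $L^2$. We obtain
$$\nu(Q)-\nu(P)=\int\nu_z\,d(Q-P)(z)+\frac1{\bar w^2n^2}\sum_{i,j}w_iw_j\,k(Y_i,Y_j)+o_p(n^{-1/2}).$$

The kernel $w_iw_jk(Y_i,Y_j)$ is bounded and has mean zero given observation $i$, for $j\ne i$. By the Hoeffding decomposition, its double average equals
$$\frac1n\sum_jw_j\int k(z,Y_j)\,dP(z)+O_p(1/n)$$
in $L^2$. Since $\bar w\to1$,
$$\nu(Q)-\nu(P)=\frac1n\sum_iw_i\varphi(Y_i)+o_p(n^{-1/2}).$$
Subtracting the two arms and applying the central limit theorem in $L^2[0,1]$ proves (ii). ∎
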